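\documentclass[12pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of linear convergence for wide shallow neural operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Xu, Li and Huang proved that randomly initialized gradient descent trains a wide shallow ReLU neural operator to zero loss at a linear rate. We give a short, self-contained proof of their theorem. One scalar inequality controls the activation changes of both the branch net and the trunk net, for weight perturbations of any size. It removes the need to truncate random variables, to follow individual weight vectors, or to estimate the remainder of a gradient step term by term. The proof covers continuous and discrete time and keeps the original learning rate and convergence rate. It needs only width $C(n/\lambda)^4(2+\log(1/\delta))^3$, where $n$ is the number of observations, $\lambda$ is the least eigenvalue of the Neural Tangent Kernel, and $\delta$ is the failure probability. We also apply the method to physics-informed neural operators.
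\end{abstract}

\maketitle

\section{Introduction}

Many problems in scientific computing require solving one partial differential equation (PDE) for many different inputs. A neural solver, such as a physics-informed network \cite{RPK}, represents a single solution. A neural operator represents the whole map from inputs to solutions. The branch--trunk architecture for this task goes back to \cite{CC} and underlies DeepONet \cite{Lu}. Its approximation and generalization theory is surveyed in \cite{KLS}.

Less is known about training. For smooth activations, \cite{CSB} obtains optimization guarantees from restricted strong convexity. Within the framework of the Neural Tangent Kernel (NTK) \cite{JGH}, \cite{NM} derives generalization rates for two-layer neural operators, and \cite{Lyu} proves convergence for physics-informed networks with smooth activations and bounded initialization. For the ReLU branch--trunk model with Gaussian initialization, linear convergence of gradient descent is the main result of Xu, Li and Huang \cite[Theorem 2]{XLH}. Their proof follows the scheme of \cite{Du}. It proves concentration and stability for two Gram matrices, confines each trunk weight and each branch weight to its own ball, and bounds the remainder of every gradient step by cases.

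The closest general method is that of Oymak and Soltanolkotabi (\cite[Theorem 2.1]{OS1}, \cite[Theorem 6.10]{OS2}). They deduce convergence from stability of the Jacobian on one Euclidean ball, using a potential that combines the residual with the distance travelled. The deterministic part of our proof is their argument, which we give in full. For ReLU networks, the stability is usually proved by separating the neurons whose preactivation is below a fixed threshold from those that move far \cite{ALS,OS2,Tel}. In a neural operator, however, each derivative $\sigma'(x)$ in one net is multiplied by an output $b$ of the other net, which is unbounded and changes during training. A fixed threshold leaves $|b|$ multiplying the displacement, so it calls for a further bound on $b$ that is uniform over all neurons and samples.

We make the threshold proportional to $|b|$ instead. This gives, for all real $b,b',x,x'$ and $\kappa>0$,
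\begin{equation}\label{key}
|b'\sigma'(x')-b\sigma'(x)|\le |b|\,I\{|x|\le\kappa|b|\}+|b'-b|+\frac{|x'-x|}{\kappa}.
\end{equation}
The first term on the right involves only the initialization. It is small on average because the two nets are independent. The other two terms are bounded by the displacement, with deterministic coefficients. Squaring and summing therefore controls the whole Jacobian, and the remaining probability consists of three averages of i.i.d.\ terms. No union bound over neurons or samples is needed. We have not seen \eqref{key} used in this way before. The complete proof of the main theorem consists of Sections \ref{p1}--\ref{p3}, \ref{pT2} and \ref{aux}.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, and $I\{E\}$ for the indicator of $E$. The norm $\|\cdot\|_2$ is Euclidean for vectors and spectral for matrices, $\|\cdot\|_F$ is the Frobenius norm, and $\|X\|_{L^s}=(\E|X|^s)^{1/s}$. The constant $C$ and the constants implied by $\lesssim$ and $\mathcal O$ depend only on the bound $B$ on the data introduced below.

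\section{Preliminaries}

The data are input functions, given by their sensor values $u_1,\dots,u_{n_1}\in\R^q\setminus\{0\}$, query points $y_1,\dots,y_{n_2}\in\R^d\setminus\{0\}$, and labels $z=(z_j^i)\in\R^n$, where $n=n_1n_2$. As in \cite{XLH}, they are bounded: $\|u_i\|_2,\|y_j\|_2,|z_j^i|\le B$. With $\sigma(x)=\max(x,0)$, the shallow neural operator is
\[
G(u)(y)=\frac1{\sqrt m}\sum_{r=1}^m\beta_r(u)\,\sigma(w_r^Ty),\qquad
\beta_r(u)=\frac1{\sqrt p}\sum_{k=1}^p\tilde a_{rk}\,\sigma(\tilde w_{rk}^Tu),
\]
where $p\ge1$ is arbitrary. The vectors $w_r(0)$ and $\tilde w_{rk}(0)$ are standard Gaussian, the $\tilde a_{rk}$ are uniform signs, and all of them are independent. The signs are not trained.

We call $\theta_r=(w_r,\tilde w_{r1},\dots,\tilde w_{rp})$ the $r$-th \emph{unit} and put $\theta=(\theta_1,\dots,\theta_m)$. The loss is $\frac12\|e(\theta)\|_2^2$, where the residual is
\[
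e(\theta)=\frac1{\sqrt m}\sum_{r=1}^m g_r(\theta_r)-z\in\R^n,\qquad
g_r^{ij}(\theta_r)=\beta_r(u_i)\,\sigma(w_r^Ty_j).
\]
Let $J(\theta)$ be the Jacobian of $e$, computed with $\sigma'(x)=I\{x\ge0\}$. We abbreviate $e(t)=e(\theta(t))$ and $J_0=J(\theta(0))$. Along any absolutely continuous curve,
\begin{equation}\label{chain}
\frac{d}{dt}e(\theta(t))=J(\theta(t))\,\dot\theta(t)\quad\text{for almost every }t.
\end{equation}
Indeed, an absolutely continuous function $x(t)$ has $\dot x=0$ almost everywhere on $\{x=0\}$, so $\frac d{dt}\sigma(x)=\sigma'(x)\dot x$ almost everywhere.

In $L^2$ of the standard Gaussian measure, let $H_1^\infty$ be the Gram matrix of the functions $\tilde w\mapsto\sigma(\tilde w^Tu_i)$, and $\tilde H_1^\infty$ that of their gradients. Let $\tilde H_2^\infty$ be the Gram matrix of the functions $w\mapsto\sigma(w^Ty_j)$, and $H_2^\infty$ that of their gradients. Since the signs are independent and centered, the NTK is
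\[
K:=\E[J_0J_0^T]=H^\infty+\tilde H^\infty,\qquad
H^\infty=H_1^\infty\otimes H_2^\infty,\quad
\tilde H^\infty=\tilde H_1^\infty\otimes\tilde H_2^\infty .
\]
Let $\lambda_0,\tilde\lambda_0,\lambda$ be the least eigenvalues of $H^\infty,\tilde H^\infty,K$, and let $\Lambda=\|K\|_2$. Then
\begin{equation}\label{compare}
\lambda\ge\lambda_0+\tilde\lambda_0,\qquad \Lambda\le\|H^\infty\|_2+\|\tilde H^\infty\|_2 .
\end{equation}

\section{Continuous Time Analysis}

A gradient flow is an absolutely continuous curve that starts at $\theta(0)$ and satisfies $\dot\theta=-J(\theta)^Te(\theta)$ almost everywhere. The three lemmas below do not involve the dynamics, and they will serve unchanged in discrete time. The first shows that $\lambda>0$.

\begin{lemma}\label{pos}
Suppose that the $u_i$ are pairwise non-parallel, and likewise the $y_j$. Then $\lambda_0>0$ and $\tilde\lambda_0>0$.
\end{lemma}

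The second applies \eqref{key} to a single unit.

\begin{lemma}\label{unit}
Fix $\kappa\in(0,1]$ and write $g=g_r^{ij}$. There is a random variable $Z=Z_r^{ij}\ge0$ with $\E Z\lesssim\kappa$ such that, for all vectors $h$,
\[
\|\nabla g(\theta_r(0)+h)-\nabla g(\theta_r(0))\|_2^2\lesssim Z+\frac{\|h\|_2^2}{\kappa^2}.
\]
It is a function of the initial weights and signs of unit $r$, the same function for every $r$. For $s\ge2$, each of $Z$, $g(\theta_r(0))$ and $\|\nabla g(\theta_r(0))\|_2^2$ has $L^s$ norm $\lesssim s$.
\end{lemma}

Summing over the units controls the Jacobian on the ball
\[
\mathcal B=\{\theta:\|\theta-\theta(0)\|_2\le\rho\},\qquad \rho=3\|e(0)\|_2/\sqrt\lambda .
\]

\begin{lemma}\label{ball}
Let $\lambda>0$, $\delta\in(0,1)$ and, for a sufficiently large constant $C$,
\begin{equation}\label{width}
m\ge C\,\frac{n_1^4n_2^4}{\lambda^4}\Big(2+\log\frac1\delta\Big)^3 .
\end{equation}
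With probability at least $1-\delta$, for all $\theta,\theta'\in\mathcal B$ and $v\in\R^n$,
\begin{equation}\label{good}
\tfrac{19}{20}\sqrt\lambda\,\|v\|_2\le\|J(\theta)^Tv\|_2\le\tfrac{21}{20}\sqrt\Lambda\,\|v\|_2,
\qquad \|J(\theta)-J(\theta')\|_2\le\tfrac1{20}\sqrt\lambda .
\end{equation}
\end{lemma}

\begin{theorem}\label{flow}
Assume the condition of Lemma \ref{pos} and the width bound \eqref{width}. With probability at least $1-\delta$, every gradient flow satisfies
\[
\|e(t)\|_2^2\le\exp(-\lambda t)\,\|e(0)\|_2^2\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\noindent\textbf{Proof Sketch:} Inside $\mathcal B$, the lower bound in \eqref{good} gives the decay. It also shows that $\|e\|_2$ drops by at least $\sqrt\lambda/2$ per unit of distance travelled, so the flow cannot reach the boundary of $\mathcal B$.

\begin{remark}
Since $J$ is discontinuous, one may prefer to let $\sigma'(0)$ range over $[0,1]$. The flow is then a differential inclusion, for which solutions exist \cite{Fil}. Both \eqref{key} and \eqref{chain} hold for every such choice, so Theorem \ref{flow} covers these solutions too.
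\end{remark}

\section{Discrete Time Analysis}

We now state the main theorem, which concerns gradient descent:
\[
\theta(t+1)=\theta(t)-\eta\,J(\theta(t))^Te(t).
\]

\begin{theorem}\label{main}
Assume the condition of Lemma \ref{pos} and the width bound \eqref{width}. With probability at least $1-\delta$, for every learning rate $0<\eta\le1/\Lambda$ and all $t=0,1,2,\dots$,
\[
\|e(t)\|_2^2\le\Big(1-\frac{\eta\lambda}2\Big)^t\|e(0)\|_2^2 .
\]
\end{theorem}

\noindent\textbf{Proof Sketch:} The change of the residual in one step is exactly $\bar J(\theta(t+1)-\theta(t))$, where $\bar J$ is the average of $J$ along the step. By convexity $\bar J$ inherits the two upper bounds in \eqref{good}. These give the decay and show that the potential $\|\theta(t)-\theta(0)\|_2+3\|e(t)\|_2/\sqrt\lambda$ does not increase, which keeps the iterates in $\mathcal B$.

\begin{remark}
Theorems \ref{flow} and \ref{main} contain Theorems 1 and 2 of \cite{XLH}. By \eqref{compare}, every $\eta\le1/(\|H^\infty\|_2+\|\tilde H^\infty\|_2)$ is allowed, and $\lambda$ may be replaced by $\lambda_0+\tilde\lambda_0$ in both rates. The width assumed there is
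\[
m=\Omega\left(\frac{n_1^4n_2^4\,\log(n_1n_2/\delta)\,\log^3(m/\delta)}{\min(\lambda_0,\tilde\lambda_0)^2\,(\lambda_0+\tilde\lambda_0)^2}\right),
\]
which is more than \eqref{width} requires. The possibility of avoiding the minimum is mentioned in \cite[Remark 2]{XLH}.
\end{remark}

\section{Physics-Informed Neural Operators}

This section is an extension and is not needed for the main theorem. As in \cite[Section 5]{XLH}, consider $\mathcal L=\partial_t-\Delta+1$ on $(0,T)\times\Gamma\subset\R^{d+1}$, with right-hand side $f$ and initial and boundary values $f_b$. The trunk activation is now $\sigma^3$.

List $n_2$ interior points and $n_3$ initial or boundary points as $y_1,\dots,y_{n_2+n_3}$. They are nonzero, and $\|y_j\|_2,|f|,|f_b|\le B$. For the two kinds of points, set respectively
\begin{align*}
\omega_j&=n_2^{-1/2}, & \phi_j(w)&=\mathcal L[\sigma(w^T\cdot)^3](y_j), & z_j^i&=\omega_jf(y_j),\\
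\omega_j&=n_3^{-1/2}, & \phi_j(w)&=\sigma(w^Ty_j)^3, & z_j^i&=\omega_jf_b(y_j).
\end{align*}
Put $g_r^{ij}=\omega_j\beta_r(u_i)\phi_j(w_r)$, and define $e,J,K,\lambda,\Lambda$ as before, with $\omega_j\phi_j(w)$ in place of $\sigma(w^Ty_j)$. The estimate for one unit gains a term.

\begin{lemma}\label{unit2}
Fix $\kappa\in(0,1]$ and write $g=g_r^{ij}/(\omega_jd)$. There is $Z=Z_r^{ij}\ge0$, depending on unit $r$ as in Lemma \ref{unit}, with $\E Z\lesssim\kappa$ and such that, for all $h$,
\[
\|\nabla g(\theta_r(0)+h)-\nabla g(\theta_r(0))\|_2^2\lesssim Z+\frac{\|h\|_2^2}{\kappa^2}+\|h\|_2^6 .
\]
For $s\ge2$, the $L^s$ norm of $g(\theta_r(0))$ is $\lesssim s^2$, and those of $Z$ and $\|\nabla g(\theta_r(0))\|_2^2$ are $\lesssim s^4$.
\end{lemma}

\begin{theorem}\label{pinn}
Suppose that the $u_i$ are pairwise non-parallel, and likewise the $y_j$. Then $\lambda>0$, and the conclusions of Theorems \ref{flow} and \ref{main} hold for the physics-informed operator whenever
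\[
m\ge C\,\frac{n_1^4d^8}{\lambda^4}\Big(2+\log\frac1\delta\Big)^{15}.
\]
\end{theorem}

\begin{remark}
Theorem 3 of \cite{XLH} is stated with $d^7$, and we do not recover that exponent. Its derivation uses the last auxiliary lemma of \cite{XLH}, which bounds the initial loss by $n_1d$ up to logarithms. For data of unit norm, however, the Laplacian makes $\phi_j$ of order $d$ by \eqref{phi} below, so the initial loss is of order $n_1d^2$. With this value the final computation in \cite{XLH} also gives $d^8$.
\end{remark}

\section{Conclusion and Future Work}

Linear convergence for wide shallow neural operators follows from inequality \eqref{key}, a moment bound for averages, and a potential argument. The probabilistic step rests on the independence of each preactivation from the factor that multiplies it. This independence fails in deep branch and trunk nets, and it would be useful to find a substitute there. It also remains to determine the best power of $d$ in Theorem \ref{pinn}.

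\section*{Appendix}

\section{Proof of Continuous Time Analysis}

\subsection{Proof of Lemma \ref{pos}}\label{p1}
\begin{proof}
We use the hyperplane argument of \cite{Du}. Let $\phi_j(w)=\sigma(w^Ty_j)$. If $\sum_jc_j\phi_j$ or $\sum_jc_j\nabla\phi_j$ vanishes almost everywhere, then $\sum_jc_j\phi_j$ is constant. The hyperplanes $y_j^\perp$ are distinct, so each $y_j^\perp$ contains a point that lies on none of the others. On a small ball around that point all the other summands are polynomials, hence so is $c_j\phi_j$. But $\phi_j$ vanishes on one half of the ball and is a nonzero polynomial on the other half. Thus $c_j=0$.

So $H_2^\infty$ and $\tilde H_2^\infty$ are positive definite. The same argument applies to $H_1^\infty$ and $\tilde H_1^\infty$, and Kronecker products preserve positive definiteness.
\end{proof}

\subsection{Proof of Lemma \ref{unit}}\label{p2}
\begin{proof}
We first prove \eqref{key}. Its left side is at most $|b'-b|+|b|\,|\sigma'(x')-\sigma'(x)|$. The second term is at most $|b|$, and it vanishes unless $|x|\le|x'-x|$. In that case, either $|x|\le\kappa|b|$, or $|b|<|x|/\kappa\le|x'-x|/\kappa$. This gives \eqref{key}.

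Now drop the indices $r,i,j$ and put
\[
\beta=\beta(u),\qquad \gamma=\sigma(w^Ty),\qquad x_0=w^Ty/\|y\|_2,\qquad x_k=\tilde w_k^Tu/\|u\|_2\quad(k\in[p]).
\]
Then $g=\beta\gamma$, and
\[
\nabla_wg=\beta\,\sigma'(x_0)\,y,\qquad \nabla_{\tilde w_k}g=\frac{\tilde a_k}{\sqrt p}\,\gamma\,\sigma'(x_k)\,u .
\]
Each of $\beta,\gamma,x_0,\dots,x_p$ is an $\mathcal O(1)$-Lipschitz function of the unit; for $\beta$ this is the Cauchy--Schwarz inequality. Apply \eqref{key} to each block of $\nabla g$, square, and sum. This gives the stated inequality with
\[
Z=\beta^2I\{|x_0|\le\kappa|\beta|\}+\frac1p\sum_{k=1}^p\gamma^2I\{|x_k|\le\kappa\gamma\},
\]
where from now on everything is evaluated at initialization.

The variable $\gamma$ is dominated by $|w^Ty|$, and
\[
\E\exp(t\beta)=\prod_{k=1}^p\E\cosh\frac{t\,\sigma(\tilde w_k^Tu)}{\sqrt p}
\le\prod_{k=1}^p\E\cosh\frac{t\,\tilde w_k^Tu}{\sqrt p}=\exp\frac{t^2\|u\|_2^2}2 .
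\]
So both are sub-Gaussian, with $\|\beta\|_{L^s},\|\gamma\|_{L^s}\lesssim\sqrt s$. The $L^s$ bounds follow because $Z$, $|g|$ and $\|\nabla g\|_2^2$ are all $\lesssim\beta^2+\gamma^2$.

Finally, $x_0,\dots,x_p$ are standard Gaussian, so $P(|x_k|\le t)\le t$ for $t\ge0$. Since $x_0$ is independent of $\beta$, and $x_1,\dots,x_p$ are independent of $\gamma$, we get $\E Z\le\kappa\,\E(|\beta|^3+\gamma^3)\lesssim\kappa$.
\end{proof}

\subsection{Proof of Lemma \ref{ball}}\label{p3}
\begin{proof}
Let $s=2+\log(1/\delta)$ and $\kappa=(s^3/m)^{1/4}$. Then \eqref{width} reads $n\kappa\le C^{-1/4}\lambda$. Since $\lambda$ is at most a diagonal entry of $K$, we have $\lambda\lesssim1$. So $\kappa\le1$ and $n\kappa\le\lambda$ when $C$ is large.

Apply Lemma \ref{avg} to three families, evaluated at initialization and i.i.d.\ in $r$:
\begin{itemize}
\item the vectors $g_r$, which have mean zero because of the signs;
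\item the matrices $(\langle\nabla g_r^{ij},\nabla g_r^{i'j'}\rangle)$, which have mean $K$ and average $J_0J_0^T$;
\item the scalars $\sum_{i,j}Z_r^{ij}$, which have mean $\lesssim n\kappa$.
\end{itemize}
By Lemma \ref{unit}, the constant $A$ in Lemma \ref{avg} is $\lesssim s\sqrt n$ for the first family and $\lesssim sn$ for the other two. Also $s\sqrt{s/m}=\kappa^2\le\kappa$ and $\|z\|_2^2\lesssim n$. Hence, with probability at least $1-3\exp(-s)\ge1-\delta$,
\[
\|e(0)\|_2^2\lesssim ns^3,\qquad \|J_0J_0^T-K\|_F\lesssim n\kappa,\qquad \frac1m\sum_{r,i,j}Z_r^{ij}\lesssim n\kappa .
\]
On this event $\rho^2\lesssim ns^3/\lambda\le s^3/\kappa=m\kappa^3$. Summing Lemma \ref{unit} over $r,i,j$ gives, for every $\theta\in\mathcal B$,
\[
\|J(\theta)-J_0\|_F^2\lesssim\frac1m\sum_{r,i,j}Z_r^{ij}+\frac{n\rho^2}{m\kappa^2}\lesssim n\kappa .
\]
The implied constants do not depend on $C$. For large $C$ we therefore have
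\begin{equation}\label{close}
\|J_0J_0^T-K\|_2\le\frac\lambda{40},\qquad \sup_{\theta\in\mathcal B}\|J(\theta)-J_0\|_2\le\frac{\sqrt\lambda}{40}.
\end{equation}
For a unit vector $v$, the first bound puts $\|J_0^Tv\|_2$ within $\sqrt\lambda/40$ of $\sqrt{v^TKv}\in[\sqrt\lambda,\sqrt\Lambda]$. The second bound and the triangle inequality now give \eqref{good}.
\end{proof}

\subsection{Proof of Theorem \ref{flow}}
\begin{proof}
Assume \eqref{good}. By \eqref{chain}, $\frac d{dt}\|e\|_2^2=-2\|J^Te\|_2^2$ almost everywhere. In particular, if $e$ reaches $0$, the flow stays there. As long as $\theta(t)\in\mathcal B$ and $e(t)\ne0$,
\[
\frac d{dt}\|e\|_2^2\le-\lambda\|e\|_2^2,\qquad
\frac d{dt}\|e\|_2=-\frac{\|J^Te\|_2}{\|e\|_2}\,\|\dot\theta\|_2\le-\frac{\sqrt\lambda}2\,\|\dot\theta\|_2 .
\]
The second inequality gives $\|\theta(t)-\theta(0)\|_2\le2\rho/3$, so the flow never leaves $\mathcal B$. The first then gives the theorem.
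\end{proof}

\section{Proof of Discrete Time Analysis}

\subsection{Proof of Theorem \ref{main}}\label{pT2}
\begin{proof}
Assume \eqref{good}. We show by induction that
\begin{equation}\label{pot}
\|\theta(t)-\theta(0)\|_2+\frac3{\sqrt\lambda}\|e(t)\|_2\le\rho .
\end{equation}
For $t=0$ this is the definition of $\rho$. Suppose it holds at time $t$. We may assume $e(t)\ne0$, since otherwise the iteration has stopped.

Put $\xi=J(\theta(t))^Te(t)$. By \eqref{good} and $\eta\le1/\Lambda$,
\[
\|\xi\|_2\ge\tfrac{19}{20}\sqrt\lambda\,\|e(t)\|_2,\qquad \eta\|\xi\|_2\le\frac3{\sqrt\lambda}\|e(t)\|_2 .
\]
The second bound and \eqref{pot} show that the segment from $\theta(t)$ to $\theta(t+1)=\theta(t)-\eta\xi$ lies in $\mathcal B$. Let $\bar J$ be the average of $J$ on this segment. Then $e(t+1)=e(t)-\eta\bar J\xi$ by \eqref{chain}, and \eqref{good} gives
\[
\|\bar J^Te(t)-\xi\|_2\le\tfrac1{20}\sqrt\lambda\,\|e(t)\|_2\le\tfrac1{19}\|\xi\|_2,\qquad
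\eta\|\bar J\|_2^2\le\big(\tfrac{21}{20}\big)^2 .
\]
Since $2\cdot\frac{18}{19}-(\frac{21}{20})^2>\frac34$, it follows that
\begin{equation}\label{descent}
\|e(t)\|_2^2-\|e(t+1)\|_2^2=2\eta\langle\bar J^Te(t),\xi\rangle-\eta^2\|\bar J\xi\|_2^2\ge\tfrac34\,\eta\|\xi\|_2^2 .
\end{equation}
Dividing by $\|e(t)\|_2+\|e(t+1)\|_2\le2\|e(t)\|_2$, we obtain
\[
\|e(t)\|_2-\|e(t+1)\|_2\ge\tfrac38\cdot\tfrac{19}{20}\sqrt\lambda\,\eta\|\xi\|_2\ge\frac{\sqrt\lambda}3\,\|\theta(t+1)-\theta(t)\|_2 .
\]
This proves \eqref{pot} at time $t+1$. Thus \eqref{descent} holds for all $t$. Its right side is at least $\frac12\eta\lambda\|e(t)\|_2^2$, which proves the theorem.
\end{proof}

\subsection{Proof of Lemma \ref{unit2}}
\begin{proof}
Keep $\beta,\gamma,x_0,\dots,x_p$ from Section \ref{p2}. Let $\nu$ be the unit vector in the time direction and $\Pi$ the projection onto the space coordinates. At an interior point,
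\begin{equation}\label{phi}
\phi(w)=3(\nu^Tw)\gamma^2-6\|\Pi w\|_2^2\,\gamma+\gamma^3 .
\end{equation}
Write $\hat y=y/\|y\|_2$ and $w=x_0\hat y+w^\perp$. We have $\|\Pi w\|_2^2=\|\Pi w^\perp\|_2^2+x_0\langle\Pi\hat y,w+w^\perp\rangle$ and $x_0\sigma'(x_0)y=\gamma\hat y$. Therefore
\begin{gather*}
\nabla\phi(w)=\gamma\,\ell(w)-6\|\Pi w^\perp\|_2^2\,\sigma'(x_0)\,y,\\
\ell(w)=3\gamma(\nu+y)+6(\nu^Tw)y-12\Pi w-6\langle\Pi\hat y,w+w^\perp\rangle\hat y .
\end{gather*}
The map $\ell$ is $\mathcal O(1)$-Lipschitz and $\ell(0)=0$. The blocks of $\nabla g$ are
\[
\nabla_wg=b_1+b_2\,\sigma'(x_0)\,y,\qquad \nabla_{\tilde w_k}g=\frac{\tilde a_k}{\sqrt p}\,b_3\,\sigma'(x_k)\,u,
\]
where $b_1=\beta\gamma\ell(w)/d$, $b_2=-6\beta\|\Pi w^\perp\|_2^2/d$ and $b_3=\phi(w)/d$. At an initial or boundary point the same formulas hold with $\ell(w)=3\gamma y$ and $b_2=0$.

At initialization let $M=1+|\beta|+\gamma+\|w\|_2/\sqrt d$, so that $\|M\|_{L^s}\lesssim\sqrt s$. Each $d\,b_l$ is a sum of at most three products of three $\mathcal O(1)$-Lipschitz factors. In each product, one factor has initial size $\mathcal O(M)$ and the other two have initial size $\mathcal O(\sqrt d\,M)$. So $b_l$ has initial size $\mathcal O(M^3)$, and its squared change under a perturbation $h$ is at most a constant times
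\[
M^4\|h\|_2^2+\|h\|_2^6\le\kappa M^8+\frac{\|h\|_2^4}\kappa+\|h\|_2^6\le\kappa M^8+\frac{\|h\|_2^2}{\kappa^2}+2\|h\|_2^6 .
\]
Now \eqref{key} gives the stated inequality with
\[
Z=\kappa M^8+b_2^2\,I\{|x_0|\le\kappa|b_2|\}+\frac1p\sum_{k=1}^pb_3^2\,I\{|x_k|\le\kappa|b_3|\},
\]
evaluated at initialization. There $x_0$ is independent of $b_2$, and $x_1,\dots,x_p$ are independent of $b_3$, so $\E Z\lesssim\kappa$. The $L^s$ bounds follow from $|g|\lesssim M^4$, $\|\nabla g\|_2^2\lesssim M^6$ and $Z\lesssim M^8$.
\end{proof}

\subsection{Proof of Theorem \ref{pinn}}
\begin{proof}
Each $\phi_j$ is locally Lipschitz, vanishes on $\{w^Ty_j\le0\}$, and equals a nonzero polynomial on $\{w^Ty_j>0\}$. For an interior point the polynomial is nonzero because $\phi_j(\nu)>0$. The proof of Lemma \ref{pos} therefore gives $\lambda>0$.

We follow Section \ref{p3}, with $N=\sum_{i,j}\omega_j^2d^2=2n_1d^2$ in place of $n$ and with $\kappa=(s^{15}/m)^{1/4}$. The width bound gives $N\kappa\le2C^{-1/4}\lambda$, and $\lambda\le\operatorname{tr}K\lesssim N$. So $\kappa\le1$ and $N\kappa\le\lambda$ for large $C$. Since $s^4\sqrt{s/m}\le\kappa$, Lemmas \ref{unit2} and \ref{avg} give, with probability at least $1-\delta$,
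\[
\|e(0)\|_2^2\lesssim Ns^5,\qquad \|J_0J_0^T-K\|_F\lesssim N\kappa,\qquad \frac1m\sum_{r,i,j}\omega_j^2d^2Z_r^{ij}\lesssim N\kappa .
\]
Hence $\rho^2\lesssim s^5/\kappa$. For $\theta\in\mathcal B$ we have $\sum_r\|\theta_r-\theta_r(0)\|_2^6\le\rho^6$, so
\[
\|J(\theta)-J_0\|_F^2\lesssim N\Big(\kappa+\frac{\rho^2}{m\kappa^2}+\frac{\rho^6}m\Big)\lesssim N\Big(\kappa+\frac{s^{15}}{m\kappa^3}\Big)=2N\kappa .
\]
For large $C$ this yields \eqref{close} and then \eqref{good}. The chain rule \eqref{chain} still holds, since $e$ is a polynomial in the weights and in ReLUs of linear forms. The proofs of Theorems \ref{flow} and \ref{main} use only \eqref{chain} and \eqref{good}, so they apply unchanged.
\end{proof}

\section{Auxiliary Lemmas}\label{aux}

The only concentration bound we need is a standard form of the Marcinkiewicz--Zygmund inequality. We derive it from Khintchine's inequality \cite{Haa}: for independent uniform signs $\varepsilon_r$, real numbers $c_r$ and $s\ge2$, one has $\|\sum_r\varepsilon_rc_r\|_{L^s}\le(s\sum_rc_r^2)^{1/2}$.

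\begin{lemma}\label{avg}
Let $X_1,\dots,X_m$ be i.i.d.\ random vectors with coordinates $X_{rk}$. Let $s\ge2$ and $A^2=\sum_k\|X_{1k}\|_{L^s}^2<\infty$. With probability at least $1-\exp(-s)$,
\[
\Big\|\frac1m\sum_{r=1}^mX_r-\E X_1\Big\|_2\le6A\sqrt{\frac sm}.
\]
\end{lemma}

\begin{proof}
Let $S=\sum_r(X_r-\E X_r)$. Symmetrization, Khintchine's inequality and the triangle inequality in $L^{s/2}$ give
\[
\|S_k\|_{L^s}^2\le4\Big\|\sum_r\varepsilon_rX_{rk}\Big\|_{L^s}^2\le4s\Big\|\sum_rX_{rk}^2\Big\|_{L^{s/2}}\le4sm\|X_{1k}\|_{L^s}^2 .
\]
The same triangle inequality gives $\big\|\|S\|_2\big\|_{L^s}^2\le\sum_k\|S_k\|_{L^s}^2\le4smA^2$. By Markov's inequality, $\|S\|_2$ exceeds $6A\sqrt{sm}$ with probability at most $3^{-s}\le\exp(-s)$.
\end{proof}

\end{document}
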